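# Time-Varying Model Averaging Can Converge Faster than the True Model

Claude

*Autonomous unpublished manuscript*

SUMMARY

Can an average of time-varying vector autoregressions (VARs) be more accurate than a true model that is among those averaged? We answer this question for the time-varying model averaging (TVMA) estimator of Sun, Chen & Gao (2025) at a fixed time point. The VAR is stable, with smooth coefficients and i.i.d. innovations having eight moments. The candidate list is fixed and consists of the true model, at least one under-fitted submodel, and possibly models that nest the true one.

To first order, TVMA is Tukey's twicing estimator with its correction projected on the cone generated by the omitted-variable biases. At an interior time, with four continuous derivatives, it attains the rate $T^{-4/9}$ if minus the second derivative of the coefficient path lies in this cone. Otherwise it cannot improve on $T^{-2/5}$. No single candidate improves on $T^{-2/5}$ unless that derivative vanishes. The cone condition holds on an open set of univariate autoregressions when the list includes the models that drop one regressor. At the forecast origin, with the uniform kernel and undersmoothing, TVMA has strictly smaller asymptotic risk than the true model. Our limit law also shows that the oracle normality theorem stated for TVMA fails, and we give a criterion that restores it.

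KEY WORDS: Bias reduction; Convex cone; Local linear estimation; Time-varying weight; Twicing

JEL Classification codes: C14, C32, C52, C53.

# 1 Introduction

Kernel estimation allows the coefficients of a VAR to drift over time (Gao et al., 2024), and model averaging avoids committing to one specification (Hansen, 2007). Time-varying model averaging joins the two ideas by choosing new weights at each date (Sun et al., 2021, 2023). Sun, Chen & Gao (2025), henceforth SCG, develop it for VARs estimated by the local linear method.

When the true model is a candidate, it is usually taken as the benchmark. With constant coefficients, the weights of under-fitted models vanish faster than $T^{-1/2}$ (Zhang & Liu, 2019), and a diverging penalty gives the average the limit law of the true model (Zhang et al., 2020). SCG state the corresponding results for TVMA in their Lemma 1 and Theorem 4. However, a kernel estimator of the true model has a smoothing bias. We ask whether the wrong models can offset this bias, and whether the TVMA criterion finds the weights that do so.

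The answer depends on a feature of that criterion: it smooths twice. The residual at date $r$ comes from a fit centred at $r$, and squared residuals are then averaged around the target date $t$. Under the second set of kernel weights, the residuals are not orthogonal to the regressors. Their remaining correlation estimates minus the smoothing bias, and the criterion uses the under-fitted models to absorb it.

Our contributions, under the conditions of Section 3.1, are as follows.

(i). We show that TVMA equals the true-model estimator plus the projection of the twicing correction on a polyhedral cone, up to a negligible error. We derive its limit law at interior times and at the forecast origin. This law contradicts Lemma 1 and Theorem 4 of SCG.

(ii). For interior times and four continuous derivatives, we give a necessary and sufficient condition for TVMA to beat the rate $T^{-2/5}$. Under that condition it attains $T^{-4/9}$, using nonnegative weights, a nonnegative kernel and one bandwidth.

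(iii). We obtain the exact limit law of the loss under undersmoothing. The under-fitted models raise the risk at interior times. With the uniform kernel they lower it at the forecast origin.

Several ideas come from earlier work. Twicing is due to Tukey (1977), and Stuetzle & Mittal (1979) connected it with higher-order kernels. Bias can be cancelled deliberately by combining bandwidths (Schucany & Sommers, 1977) or shifted local lines (Choi & Hall, 1998), and it can be reduced by a misspecified parametric start (Hjort & Glad, 1995). Here it is cancelled by inconsistent estimators, through a criterion designed for another purpose. Cone projections are the usual limits for parameters on a boundary (Chernoff, 1954; Andrews, 1999), and our loss calculation adapts the chi-bar-squared argument (Shapiro, 1985).

The gains from averaging studied by Peng & Yang (2022), Chen et al. (2023) and Cui & Yang (2026) concern least squares projections, for which a true candidate is unbiased. Gao et al. (2026) establish optimality of localized weights for pre-trained models. We know of no earlier result in which a model averaging criterion uses under-fitted candidates to improve on the rate of a correctly specified one.

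Section 2 defines the estimator, and Section 3 gives its representation, limit law and rate. Section 4 treats forecasting and a modified criterion. Section 5 concludes. Proofs are in Appendices A, B and C.

# 2 Time-varying model averaging

## 2.1 Model framework

Let $\tau_t=t/T$ and let the $K$-dimensional series $y_t$ be the causal solution of

$$
y_t=a(\tau_t)+\sum_{j=1}^{\bar p}A_j(\tau_t)y_{t-j}+\epsilon_t=A(\tau_t)'z_{t-1}+\epsilon_t,\qquad \epsilon_t=\omega(\tau_t)u_t. \tag{2.1}
$$

Here $z_{t-1}=(1,y_{t-1}',\dots,y_{t-\bar p}')'$ has dimension $d=K\bar p+1$, and $\Sigma(\cdot)=\omega(\cdot)\omega(\cdot)'$. For negative arguments, all coefficient functions equal their values at zero.

Candidate $s\in\{1,\dots,S\}$ uses the regressors in a nonempty set $J_s\subset\{1,\dots,d\}$. The *nested list* of SCG is $J_s=\{1,\dots,Ks+1\}$. For a kernel $k$ and a deterministic bandwidth $l$, put $n=Tl$ and $k_{jr}=k((j-r)/n)$. The local linear estimator $\widehat A^{(s)}(\tau_r)$ is the matrix $B_0$ in the minimizer of

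$$
\sum_{j\le T}k_{jr}\Big|y_j-\Big(B_0+\frac{j-r}{n}B_1\Big)'z_{j-1}\Big|^2 \tag{2.2}
$$

over $d\times K$ matrices $B_0,B_1$ whose rows outside $J_s$ vanish. For $w$ in the unit simplex $\mathcal W$, set

$$
\widehat A(\tau_r,w)=\sum_s w^{(s)}\widehat A^{(s)}(\tau_r),\qquad \widehat\mu_r(w)=\widehat A(\tau_r,w)'z_{r-1}.
$$

## 2.2 Weight choice criterion

Fix $\tau\in(0,1]$ and let $t=\lfloor T\tau\rfloor$. We call $\tau<1$ an interior time and $\tau=1$ the forecast origin. Put $\pi_r=k_{rt}/\sum_{j\le T}k_{jt}$. Let $\widehat\Sigma_t$ be the $\pi$-weighted second moment matrix of the residuals of a correctly specified candidate, such as the largest one in the nested list.

Let $\widehat w$ be any measurable minimizer over $\mathcal W$ of

$$
\sum_{r\le T}k_{rt}\{y_r-\widehat\mu_r(w)\}'\widehat\Sigma_t^{-1}\{y_r-\widehat\mu_r(w)\}+\lambda_TK\sum_sw^{(s)}|J_s|. \tag{2.3}
$$

For the nested list this is the feasible criterion (2.10) of SCG, up to an additive constant. The TVMA estimator is $\widehat A_{\rm MA}=\widehat A(\tau_t,\widehat w)$.

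# 3 Asymptotic properties

## 3.1 Asymptotic representation

The integers $K,\bar p,S$ and the coefficient functions are fixed as $T\to\infty$.

**Condition (C.1).** *The $u_t$ are i.i.d. with mean zero, identity covariance and $\mathbb E|u_t|^8<\infty$. The functions $A(\cdot)$ and $\omega(\cdot)$ are twice continuously differentiable on $[0,1]$. For every $v\in[0,1]$, $\Sigma(v)$ is positive definite and $\det\{I-\sum_jA_j(v)x^j\}\ne0$ for complex $|x|\le1$.*

**Condition (C.2).** *The kernel is a symmetric density that is Lipschitz on $[-1,1]$, positive on $(-1,1)$ and zero outside $[-1,1]$.*

**Condition (C.3).** *$l\to0$, $n\to\infty$, $\lambda_T\to\infty$ and $\lambda_T/\sqrt n\to0$.*

**Condition (C.4).** *There is a candidate $p$, the true model, such that the rows of $A(\cdot)$ outside $J_p$ vanish near $\tau$. Every other candidate belongs to one of two sets. If $s\in\mathcal O$ (over-fitted), then $J_s\supsetneq J_p$. If $s\in\mathcal U$ (under-fitted), then $J_s\subset J_p$ and $J_s$ omits a nonzero row of $A(\tau)$. The set $\mathcal U$ is nonempty.*

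**Remark 1.** *Condition (C.1) asks more of the innovations than SCG do. The restriction on $\lambda_T$ is their Condition (C.12) and covers their choice $\lambda_T=2\ln n$. The nested list satisfies Condition (C.4) when the lag order near $\tau$ is $p\in\{2,\dots,S\}$ and $A_p(\tau)\neq0$.*

Let $M(v)$ be the second moment matrix of $z_{t-1}$ in the stationary VAR with coefficients frozen at $v$. For a $d\times d$ matrix $G$, let $G_s^+$ be the inverse of its $J_s\times J_s$ block, padded with zeros. The limit of candidate $s$ and its omitted-variable bias are

$$
A^{(s)}(v)=M_s^+(v)M(v)A(v),\qquad D_s(v)=A^{(s)}(v)-A(v).
$$

We omit the argument when $v=\tau$, and write $\ddot A$ for the second derivative at $\tau$.

For $d\times K$ matrices define $\langle B_1,B_2\rangle=\operatorname{tr}(\Sigma^{-1}B_1'MB_2)$, with norm $\|\cdot\|$. Let $\mathbb V$ be the space of matrices whose rows outside $J_p$ vanish. Its dimension is $q=K|J_p|$. The under-fitted models generate the cone

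$$
\mathcal C=\Big\{\sum_{s\in\mathcal U}h_sD_s:\ h_s\ge0\Big\}\subset\mathbb V,
$$

and $\Pi_{\mathcal C}$ denotes the nearest-point projection on it.

Twicing adds a smooth of the residuals to the original fit. With $\widehat\epsilon_r=y_r-\widehat A^{(p)}(\tau_r)'z_{r-1}$, the twicing estimator is $\widehat A^{(p)}(\tau_t)+\widehat R$, where

$$
\widehat R=\Big(\sum_r\pi_rz_{r-1}z_{r-1}'\Big)_p^+\sum_r\pi_rz_{r-1}\widehat\epsilon_r'.
$$

Finally, let $\rho=n^{-1/2}+l^2$, the order of the estimation error in the true model.

**Theorem 1.** *Let Conditions (C.1)–(C.4) hold. Then $\sum_{s\in\mathcal U}\widehat w^{(s)}=O_p(\rho)$ and*

$$
\widehat A_{\rm MA}=\widehat A^{(p)}(\tau_t)+\Pi_{\mathcal C}\widehat R+o_p(\rho). \tag{3.1}
$$

*If also $\lambda_T/(1+Tl^5)\to\infty$, then all over-fitted models have weight zero with probability tending to one.*

Thus the under-fitted weights vanish, in agreement with Theorem 3 of SCG. They multiply biases that do not vanish, however, and the product can be as large as the estimation error.

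## 3.2 Asymptotic distribution

Let $\mathcal X=\mathbb R$ if $\tau<1$ and $\mathcal X=(-\infty,0]$ if $\tau=1$. Unmarked integrals are over $\mathcal X$. With $\phi(v)=(1,v)'$, define

$$
\Gamma(x)=\int k(v-x)\phi(v-x)\phi(v-x)'dv,\qquad k^*(x,v)=(1,0)\Gamma(x)^{-1}\phi(v-x)k(v-x).
$$

Put $\bar k=k/\int k$. The equivalent kernels of the true-model estimator and the twicing estimator are

$$
\kappa_0(v)=k^*(0,v),\qquad \kappa_1(v)=\kappa_0(v)+\bar k(v)-\int\bar k(x)k^*(x,v)\,dx.
$$

Let $m_i=\int v^2\kappa_i$, $\nu_i=\int\kappa_i^2$ and $\mu_2=\int_{-1}^1v^2k(v)dv$. At an interior time, $\kappa_0=k$, $\kappa_1=2k-k*k$, $m_0=\mu_2$ and $m_1=0$.

For $\beta\in[0,\infty)$, let $X_0,X_1$ be jointly Gaussian elements of $\mathbb V$ such that, for $B_1,B_2\in\mathbb V$,

$$
\mathbb EX_i=\tfrac12\beta m_i\ddot A,\qquad \operatorname{Cov}(\langle B_1,X_i\rangle,\langle B_2,X_j\rangle)=\langle B_1,B_2\rangle\int\kappa_i\kappa_j .
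$$

**Theorem 2.** *Let Conditions (C.1)–(C.4) hold and $\sqrt n\,l^2\to\beta\in[0,\infty]$.*

*(i) If $\beta<\infty$, then jointly*

$$
\sqrt n\{\widehat A^{(p)}(\tau_t)-A\}\xrightarrow{d}X_0,\qquad \sqrt n\sum_{s\in\mathcal U}\widehat w^{(s)}D_s\xrightarrow{d}\Pi_{\mathcal C}(X_1-X_0),
$$

$$
\sqrt n(\widehat A_{\rm MA}-A)\xrightarrow{d}Z=X_0+\Pi_{\mathcal C}(X_1-X_0).
$$

*Moreover, $\Pi_{\mathcal C}(X_1-X_0)\neq0$ with positive probability, and $\mathbb EZ\ne\mathbb EX_0$.*

*(ii) If $\beta=\infty$, then $l^{-2}(\widehat A_{\rm MA}-A)\xrightarrow{p}\frac12m_0\ddot A+\frac12\Pi_{\mathcal C}\{(m_1-m_0)\ddot A\}$.*

**Remark 2.** *Lemma 1 of SCG asserts that the under-fitted weights are $o_p(n^{-1/2})$, and their Theorem 4 asserts that TVMA has the limit law of the true model. Part (i) contradicts both statements.*

*For example, take $y_t=y_{t-2}/2+u_t$ with Gaussian $u_t$, the nested list with $S=2$, $\tau=1/2$, $l=T^{-1/3}$ and $\lambda_T=2\ln n$. This meets their conditions. Their rate and consistency conditions follow from Appendix A, and their normality condition for the AR(1) fit is the classical limit theorem for a weighted mean and lag-one autocovariance.*

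*In this example the lag-two coordinate of $Z$ equals that of $X_0$ or of $X_1$, according to the sign of their difference. For the uniform kernel, $\nu_0/\nu_1=3/5$. By symmetry, the nominal 95% interval based on their Theorem 4 has limiting coverage $\frac12\{0.95+2\Phi(1.96\sqrt{3/5})-1\}\approx0.91$, where $\Phi$ is the standard normal distribution function.*

## 3.3 Convergence rate

The next theorem is our main result.

**Theorem 3.** *Let Conditions (C.1)–(C.4) hold, let $\tau<1$, and let $A(\cdot)$ be four times continuously differentiable.*

*(i) We have*

$$
\widehat A_{\rm MA}-A=\tfrac12\mu_2l^2\{\ddot A+\Pi_{\mathcal C}(-\ddot A)\}+O_p(l^4+n^{-1/2}). \tag{3.2}
$$

*The term in braces has norm $\operatorname{dist}(-\ddot A,\mathcal C)\le\|\ddot A\|$. The inequality is strict if and only if $\langle\ddot A,D_s\rangle<0$ for some $s\in\mathcal U$.*

*(ii) If $-\ddot A\in\mathcal C$ and $l\asymp T^{-1/9}$, then $\widehat A_{\rm MA}-A=O_p(T^{-4/9})$. If $-\ddot A\notin\mathcal C$, then no choice of $l$ and $\lambda_T$ satisfying Condition (C.3) makes this error $o_p(T^{-2/5})$. If $\ddot A\ne0$, then no such bandwidth gives any single candidate an error $o_p(T^{-2/5})$.*

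*(iii) Suppose that $-\ddot A$ lies in the interior of $\mathcal C$ in $\mathbb V$, $Tl^5\to\infty$ and $Tl^9\to0$. Suppose also that $\mathcal O$ is empty or $\lambda_T/(Tl^5)\to\infty$. Then*

$$
\sqrt n\operatorname{vec}(\widehat A_{\rm MA}-A)\xrightarrow{d}N(0,\nu_1\Sigma\otimes M_p^+).
$$

Averaging therefore replaces the length of the curvature in the bias formula by its distance from a cone. When that distance is zero, TVMA reaches the usual optimal rate for four derivatives (Stone, 1980), although every candidate is only local linear. In part (iii) the standardized bias of the true model diverges, while the average is correctly centred. The penalty requirement there is compatible with Condition (C.3), because $Tl^9\to0$ means $Tl^5=o(\sqrt n)$.

Write $[B]_j$ for the $j$th row of $B$.

**Corollary 1.** *Let the conditions of Theorem 3 hold with $K=1$ and $l\asymp T^{-1/9}$.*

*(i) Suppose that the list contains $J_p\setminus\{j\}$ for every $j\in J_p$, and that*

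$$
[A]_j\,[M\ddot A]_j>0\quad\text{for all }j\in J_p. \tag{3.3}
$$

*Then $-\ddot A$ is interior to $\mathcal C$. Hence TVMA estimates all coefficients at the rate $T^{-4/9}$, whereas no candidate estimates the coefficient vector faster than $T^{-2/5}$.*

*(ii) For the nested list and $2\le j\le p$, put $\Theta_j=A^{(j)}-A^{(j-1)}$ and $\alpha_j=\langle\ddot A,\Theta_j\rangle/\|\Theta_j\|^2$, with $0/0=0$. If $\alpha_p\ge\max(0,\alpha_2,\dots,\alpha_{p-1})$, then TVMA estimates the lag-$p$ coefficient at the rate $T^{-4/9}$. For $p=2$ the condition is $A_2(\tau)\ddot A_2(\tau)\ge0$.*

**Remark 3.** *Condition (3.3) is open. It is also nonempty, since $M$ does not depend on $\ddot A$: when all coefficients in $J_p$ are nonzero, one may take $\ddot A=M_p^+A$.*

*For $K\ge2$, each matrix $D_s'MA=-D_s'MD_s$ is symmetric, so $\mathcal C$ has empty interior. Complete cancellation is then exceptional, although strict bias reduction remains an open condition. If the weights are chosen separately for each equation, the proofs apply unchanged to that equation's column of $A$, and Corollary 1(i) holds equation by equation for any $K$.*

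# 4 Forecasting and a modified criterion

## 4.1 Asymptotic risk

Project a standard Gaussian element of $\mathbb V$ on $\mathcal C$, and let $F$ be the dimension of the face whose relative interior contains the projection. Then $\mathbb EF$ is the statistical dimension of $\mathcal C$ (Amelunxen et al., 2014). By asymptotic risk we mean the mean of the limit law of the scaled loss.

**Theorem 4.** *Let Conditions (C.1)–(C.4) hold and $Tl^5\to0$. Then*

$$
n\|\widehat A_{\rm MA}-A\|^2\xrightarrow{d}\nu_0\chi^2_{q-F}+\nu_1\chi^2_F, \tag{4.1}
$$

*where the chi-squared variables are independent given $F$, and $\mathbb EF\ge1/2$. The corresponding limit for the true model is $\nu_0\chi^2_q$.*

*(i) If $\tau<1$, then $\nu_1>\nu_0$.*

*(ii) If $\tau=1$ and $k$ is uniform, then $\nu_0=4$ and $\nu_1=3$. The one-step forecast loss $n|\Sigma^{-1/2}(\widehat A_{\rm MA}-A)'z_T|^2$ has a limit law with mean $4q-\mathbb EF$, compared with $4q$ for the true model.*

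For the uniform kernel, Appendix C gives the following constants.

| | $m_0$ | $m_1$ | $\nu_0$ | $\nu_1$ |
|---|---|---|---|---|
| Interior time | $1/3$ | $0$ | $1/2$ | $5/6$ |
| Forecast origin | $-1/6$ | $-5/18$ | $4$ | $3$ |

In both rows $m_1<m_0$, so the limit in Theorem 2(ii) has squared norm

$$
\tfrac14\{m_0^2\|\ddot A\|^2+(m_1^2-m_0^2)\|\Pi_{\mathcal C}(-\ddot A)\|^2\}.
$$

For this kernel, the role of the wrong models reverses at the end of the sample. At an interior time they hurt when variance dominates and can only help when bias dominates. At the forecast origin they help when variance dominates and can only hurt when bias dominates.

## 4.2 A singly smoothed criterion

The limit law of the true model can be recovered by smoothing only once. For each candidate, solve (2.2) at the target date $t$, and use the fitted values $\{B_0+B_1(r-t)/n\}'z_{r-1}$ of that one local line in (2.3). Call the resulting weights $\check w$.

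**Proposition 1.** *Let Conditions (C.1)–(C.4) hold and $\sqrt n\,l^2\to\beta<\infty$. Then $\sum_{s\in\mathcal U}\check w^{(s)}=O_p(\lambda_T/n)$, the over-fitted weights are zero with probability tending to one, and $\sqrt n\{\widehat A(\tau_t,\check w)-A\}\xrightarrow{d}X_0$.*

# 5 Conclusion

The TVMA criterion performs a constrained bias correction, with the under-fitted models supplying the available directions. The average can therefore converge faster than the true model, and Theorem 3 says exactly when this happens for smooth coefficients at an interior time.

Our results are pointwise in time and in the parameters. They do not cover growing lists, data-driven bandwidths or lists without a true model. The limit laws hold for every kernel in Condition (C.2), but we have determined the sign of the effect at the forecast origin only for the uniform kernel.

# Appendix A: Preliminary lemmas

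Conditions (C.1)–(C.4) hold throughout. Candidates in $\{p\}\cup\mathcal O$ are called *correct*. Time indices range over $|r-t|\le n$ and $|j-t|\le2n$, with $r,j\le T$, and bounds are uniform in $r$. Put $x_j=(j-t)/n$. The letter $c$ denotes positive constants.

The *smooth case* is the setting of Theorem 3. We write $\eta_T$ for any term that is $o_p(\rho)$ and, in the smooth case, is also $O_p(l^4)+o_p(n^{-1/2})$. Terms of order $\rho^2$ or $\lambda_T/n$ are of this kind.

A *centred product* $\xi_j$ is a fixed entry of $v_jv_j'-\mathbb Ev_jv_j'$, where $v_j=(z_{j-1}',\epsilon_j')'$.

**Lemma A.1.** *(i) The function $M(\cdot)$ is twice continuously differentiable and positive definite. Also $\mathbb E|z_j|^8=O(1)$ and $\mathbb Ez_{j-1}z_{j-1}'=M(\tau_j)+O(1/T)$.*

*(ii) For a centred product, simultaneously for all real sequences $f$,*

$$
\Big|\sum_jf_j\xi_j\Big|\le O_p(\sqrt n)\Big(\max_j|f_j|+\sum_j|f_{j+1}-f_j|\Big).
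$$

*(iii) For centred products $\xi,\tilde\xi$ and bounded deterministic arrays, $\sum_jf_j\xi_j=O_p(\sqrt n)$ and $\sum_{r,j}f_{rj}\xi_r\tilde\xi_j=O_p(n)$.*

*Proof.* The companion matrices $\Psi(v)$ form a compact set with spectral radii below one. Hence $\sup_v\|\Psi(v)^m\|_{\rm op}\le1/4$ for some $m$. By Lipschitz continuity, for large $T$ every product of $m$ consecutive matrices $\Psi(\tau_j)$ has norm at most $1/2$. Products of length $i$ are therefore $O(\varrho^i)$ for some $\varrho<1$. By telescoping, they differ from the corresponding frozen powers by $O(i^2\varrho^i/T)$. The moving average representation now gives both moment statements in (i).

The frozen mean and covariance solve nonsingular linear equations with $C^2$ coefficients, so $M$ is $C^2$. If a linear combination of the frozen regressors vanishes, its coefficient on the most recent lag is zero because $\Sigma(v)$ is positive definite. Induction over the lags shows that $M(v)$ is positive definite.

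The same representation shows that $\xi_j$ is within $O(\varrho^i)$ in $L^4$ of $\mathbb E(\xi_j\mid u_j,\dots,u_{j-i+1})$. Take four centred products at times $j_1\le j_2\le j_3\le j_4$, and let $i$ be the largest gap between consecutive times. Replace the factors after that gap by these conditional expectations. Independence and Hölder's inequality, applied also to pairs, bound the absolute expectation of the product by

$$
c\varrho^i+c\varrho^{j_2-j_1}\varrho^{j_4-j_3}.
$$

Over any $N$ consecutive times, these bounds sum to at most $cN^2$. Computing the fourth moment of the single sum and the second moment of the double sum gives (iii).

Móricz (1976, Theorem 1) shows that if every sum of $N$ consecutive terms has fourth moment at most $cN^2$, then the maximal partial sum satisfies the same bound with another constant. Summation by parts gives (ii). ∎

Let $E_r^{(s)}=\widehat A^{(s)}(\tau_r)-A^{(s)}(\tau_r)$ and $b(x)=\int(v-x)^2k^*(x,v)dv$. Since $k^*$ reproduces linear functions, $b(x)=\int v^2k^*(x,v)dv-x^2$. Therefore

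$$
m_0=b(0),\qquad m_1-m_0=-\int\bar k\,b. \tag{A.1}
$$

**Lemma A.2.** *For every $s$, $E_r^{(s)}=B_r^{(s)}+L_r^{(s)}+O_p(1/n)$, where the following hold.*

*(i) $B_r^{(s)}$ is deterministic and $O(\rho)$, and $L_r^{(s)}=O_p(n^{-1/2})$. Each entry of $L_r^{(s)}$ is a finite sum of terms $n^{-1}\sum_jf_{rj}\xi_j$ with bounded deterministic $f_{rj}$.*

*(ii) If $s$ is correct, then $B_r^{(s)}=\frac12l^2b(x_r)\ddot A+o(l^2)$ and*

$$
L_r^{(s)}=n^{-1}\sum_jk^*(x_r,x_j)M_s^+z_{j-1}\epsilon_j'+o_p(n^{-1/2}).
$$

*(iii) If $s$ is correct, then in the smooth case $B_r^{(s)}=\frac12\mu_2l^2\ddot A(\tau_r)+O(l^4+1/n)$.*

*Proof.* Let $\tilde z_{jr}=\phi(x_j-x_r)\otimes z^{(s)}_{j-1}$, where $z^{(s)}$ keeps the entries in $J_s$. Put

$$
q_{jr}=A^{(s)}(\tau_j)-A^{(s)}(\tau_r)-(\tau_j-\tau_r)\dot A^{(s)}(\tau_r).
$$

The maximum and the total variation of $q_{jr}$ in $j$ are $O(l^2)$. The stacked errors of the fitted level and scaled slope in (2.2) equal $G_r^{-1}V_r$, where

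$$
G_r=\frac1n\sum_jk_{jr}\tilde z_{jr}\tilde z_{jr}',\qquad V_r=\frac1n\sum_jk_{jr}\tilde z_{jr}\big[\epsilon_j'+z_{j-1}'\{q_{jr}-D_s(\tau_j)\}\big].
$$

By Lemma A.1(ii), both matrices are within $O_p(n^{-1/2})$ of their means. Riemann approximation gives $\mathbb EG_r=\Gamma(x_r)\otimes M_{J_sJ_s}+o(1)$, whose smallest eigenvalue is bounded away from zero. The rows $J_s$ of $M(v)D_s(v)$ vanish, so $\mathbb EV_r=O(l^2+1/T)$.

Let $\theta_r=(\mathbb EG_r)^{-1}\mathbb EV_r$. Then $V_r-G_r\theta_r$ has mean zero and is $O_p(n^{-1/2})$. Hence

$$
G_r^{-1}V_r=\theta_r+(\mathbb EG_r)^{-1}(V_r-G_r\theta_r)+O_p(1/n). \tag{A.2}
$$

The level blocks of the first two terms, padded with zeros, define $B_r^{(s)}$ and $L_r^{(s)}$. This proves (i).

For correct $s$, $D_s(\cdot)$ vanishes near $\tau$ and $q_{jr}=\frac12l^2(x_j-x_r)^2\ddot A+o(l^2)$. Also

$$
V_r-G_r\theta_r=n^{-1}\sum_jk_{jr}\tilde z_{jr}\epsilon_j'+O_p(l^2n^{-1/2}).
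$$

Substituting the limit of $\mathbb EG_r$ gives (ii).

In the smooth case, odd discrete moments of the kernel vanish by symmetry. Expand $q_{jr}$ through order three and $M(\tau_j)$ through order one around $\tau_r$. The level block of $\mathbb EV_r$ is the $J_s$ part of $\frac12\mu_2l^2M(\tau_r)\ddot A(\tau_r)+O(l^4+1/n)$, and the slope block is $O(l^3)$. The upper left block of $(\mathbb EG_r)^{-1}$ is $M_{J_sJ_s}(\tau_r)^{-1}+O(l^2+1/n)$, and the upper right block is $O(l)$. Multiplying gives (iii). ∎

Lemmas A.1(iii) and A.2(i) imply, for bounded deterministic $f_r$,

$$
\sum_r\pi_rf_r\xi_rE_r^{(s)}=O_p(n^{-1/2}\rho)+O_p(1/n)=O_p(\rho^2). \tag{A.3}
$$

Put $\Delta_r^{(s)}=\widehat A^{(s)}(\tau_r)-\widehat A^{(p)}(\tau_r)=D_s(\tau_r)+E_r^{(s)}-E_r^{(p)}$. Subtract from (2.3) its value at the true model, and divide by $\sum_rk_{rt}\asymp n$. The result is

$$
Q(w)=w'Hw-2g'w+\gamma'w,
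$$

where $\gamma_s=\lambda_TK(|J_s|-|J_p|)/\sum_rk_{rt}$ and

$$
g_s=\operatorname{tr}\Big(\widehat\Sigma_t^{-1}\sum_r\pi_r\Delta_r^{(s)\prime}z_{r-1}\widehat\epsilon_r'\Big),\qquad
H_{si}=\operatorname{tr}\Big(\widehat\Sigma_t^{-1}\sum_r\pi_r\Delta_r^{(s)\prime}z_{r-1}z_{r-1}'\Delta_r^{(i)}\Big).
$$

All entries with index $p$ are zero. Define $\delta_s=\max_r\|\Delta_r^{(s)}\|$, $\zeta_j=M_p^+z_{j-1}\epsilon_j'$, and

$$
N_T=\sum_r\pi_r(\zeta_r-L_r^{(p)})=O_p(n^{-1/2}),\qquad U_T=N_T+\tfrac12l^2(m_1-m_0)\ddot A.
$$

**Lemma A.3.** *(i) For all $s,i$, $|H_{si}|\le O_p(1)\delta_s\delta_i$. For $s\in\mathcal O$, $\delta_s=O_p(\rho)$ and $g_s=O_p(\rho^2)$.*

*(ii) For $s,i\in\mathcal U$, $\delta_s=O_p(1)$, $\rho(H_{si}-\langle D_s,D_i\rangle)=\eta_T$ and $g_s=\langle D_s,U_T\rangle+\eta_T$.*

*(iii) $\widehat R=U_T+o_p(\rho)$.*

*Proof.* For a $C^2$ function $f$, the difference $\sum_r\pi_rf(\tau_r)-f(\tau)$ is $O(l)$. When $\tau<1$ it is $O(l^2+1/T)$, by symmetry. Lemmas A.1 and A.2 give $\widehat\Sigma_t=\sum_r\pi_r\Sigma(\tau_r)+O_p(\rho)$. Hence $\widehat\Sigma_t-\Sigma$ is $o_p(1)$, and is $O_p(\rho)$ when $\tau<1$.

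For $s,i\in\mathcal U$, the sum inside $H_{si}$ is $\sum_r\pi_r(D_s'MD_i)(\tau_r)+O_p(\rho)$. The claims about $H$ and $\delta_s$ follow.

Next, $z_{r-1}\widehat\epsilon_r'=z_{r-1}\epsilon_r'-z_{r-1}z_{r-1}'E_r^{(p)}$. By (A.3), $\sum_r\pi_rE_r^{(s)\prime}z_{r-1}\widehat\epsilon_r'=O_p(\rho^2)$ for every $s$. This completes (i). For $s\in\mathcal U$, a second use of (A.3) replaces $z_{r-1}z_{r-1}'$ by $M(\tau_r)$ and gives

$$
g_s=\operatorname{tr}\Big[\widehat\Sigma_t^{-1}\sum_r\pi_rD_s(\tau_r)'\big\{z_{r-1}\epsilon_r'-M(\tau_r)L_r^{(p)}-M(\tau_r)B_r^{(p)}\big\}\Big]+O_p(\rho^2).
$$

In the first two terms, replacing $\widehat\Sigma_t,D_s(\tau_r),M(\tau_r)$ by $\Sigma,D_s,M$ costs $o_p(n^{-1/2})$. Since $D_s'MM_p^+=D_s'$, these terms become $\langle D_s,N_T\rangle$.

By Lemma A.2(ii) and (A.1), the third term is $\frac12l^2(m_1-m_0)\langle D_s,\ddot A\rangle+o_p(l^2)$. In the smooth case, use Lemma A.2(iii) and the symmetry bound for the $C^2$ function $D_s'M\ddot A$. The error then improves to $O_p(\rho^2)$, which proves (ii).

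For (iii), repeat the expansion of the sum with the identity matrix in place of $D_s(\tau_r)$, and multiply by $M_p^++o_p(1)$. ∎

Let $\widehat h=(\widehat w^{(s)})_{s\in\mathcal U}$, $Dh=\sum_{s\in\mathcal U}h_sD_s$ and $\Omega_T=\sum_{s\in\mathcal O}\widehat w^{(s)}\delta_s$.

**Lemma A.4.** *We have $|\widehat h|_1=O_p(\rho)$ and*

$$
D\widehat h=\Pi_{\mathcal C}U_T+\eta_T+O_p(\Omega_T),\qquad 
\widehat A_{\rm MA}=\widehat A^{(p)}(\tau_t)+\Pi_{\mathcal C}U_T+\eta_T+O_p(\Omega_T). \tag{A.4}
$$

*If $\lambda_T/(1+Tl^5)\to\infty$, then $\widehat w^{(s)}=0$ for all $s\in\mathcal O$ with probability tending to one.*

*Proof.* **Step 1: the under-fitted weights.** Since $A^{(s)}$ is an orthogonal projection of $A$,

$$
\langle D_s,A\rangle=-\|D_s\|^2<0\qquad(s\in\mathcal U). \tag{A.5}
$$

Hence $\|Dh\|\ge c|h|_1$ for all $h\ge0$. The triangle inequality for the seminorm $(w'Hw)^{1/2}$ and Lemma A.3 give $(\widehat w'H\widehat w)^{1/2}\ge c|\widehat h|_1-O_p(\rho)$ with probability tending to one. On the other hand, $Q(\widehat w)\le0$ gives

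$$
\widehat w'H\widehat w\le O_p(\rho)|\widehat h|_1+O_p(\rho^2).
$$

Together these yield $|\widehat h|_1=O_p(\rho)$.

**Step 2: the over-fitted weights.** Let $\partial_s=(H\widehat w)_s-g_s+\gamma_s/2$, which is half the gradient of $Q$ at $\widehat w$. Then $\partial_p=0$, and Lemma A.3 gives

$$
\partial_s=\gamma_s/2+O_p(\rho^2)\quad(s\in\mathcal O),\qquad 
\partial_s=\langle D_s,D\widehat h-U_T\rangle+\eta_T+O_p(\Omega_T)\quad(s\in\mathcal U).
$$

Note that $n\rho^2\asymp1+Tl^5$. Under the additional condition on $\lambda_T$, we therefore have $\partial_s>0$ for all $s\in\mathcal O$ with probability tending to one. Any weight on such a model could be moved to $p$ to reduce $Q$, so that weight is zero.

**Step 3: the projection.** Hoffman's (1952) bound states that the distance from a point to a nonempty polyhedron is at most a constant times its violation of the constraints. The constant depends only on the constraint matrix. Thus there is $h^0\ge0$ with

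$$
Dh^0=\Pi_{\mathcal C}U_T,\qquad |h^0-\widehat h|_1\le c\|D(h^0-\widehat h)\|.
$$

By Step 1, $|h^0|_1\le c\|U_T\|=O_p(\rho)$. With probability tending to one, we can form $w^0\in\mathcal W$ by using $h^0$ on $\mathcal U$ and rescaling the other entries of $\widehat w$ proportionally.

Optimality gives $\sum_s\partial_s(w^{0(s)}-\widehat w^{(s)})\ge0$. Every correct model has $\partial_s=\eta_T$, so

$$
\langle D(h^0-\widehat h),D\widehat h-U_T\rangle\ge-e_T|h^0-\widehat h|_1,
$$

where $0\le e_T=\eta_T+O_p(\Omega_T)$. The projection satisfies $\langle D(\widehat h-h^0),Dh^0-U_T\rangle\ge0$. Adding the two inequalities gives

$$
\|D(h^0-\widehat h)\|^2\le e_T|h^0-\widehat h|_1\le ce_T\|D(h^0-\widehat h)\|.
$$

This proves the first part of (A.4). The second follows from

$$
\widehat A_{\rm MA}-\widehat A^{(p)}(\tau_t)=\sum_s\widehat w^{(s)}\Delta_t^{(s)}=D\widehat h+O_p(\rho^2)+O(\Omega_T).\qquad∎
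$$

# Appendix B: Proofs of the main results

**Proof of Theorem 1.** The projection is 1-Lipschitz. By Lemmas A.3(iii) and A.4, it remains to show that $\Omega_T=o_p(\rho)$. Passing to subsequences, assume $\sqrt n\,l^2\to\beta\in[0,\infty]$. If $\beta<\infty$, Lemma A.4 gives $\Omega_T=0$ with probability tending to one. If $\beta=\infty$, all correct candidates have the same leading bias by Lemma A.2(ii). Hence $\delta_s=o(l^2)+O_p(n^{-1/2})=o_p(\rho)$ for $s\in\mathcal O$. ∎

**Proof of Theorem 2.** By (A.4) and the preceding proof,

$$
\widehat A_{\rm MA}-A=\tfrac12l^2m_0\ddot A+L_t^{(p)}+\Pi_{\mathcal C}U_T+o_p(\rho).
$$

Part (ii) follows from continuity and positive homogeneity of the projection.

The coefficients $n\pi_j-\sum_r\pi_rk^*(x_r,x_j)$ equal $(\kappa_1-\kappa_0)(x_j)+o(1)$ uniformly in $j$, because the Riemann sums involve functions of uniformly bounded variation. The $\zeta_j$ are martingale differences, so Lemma A.2(ii) gives

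$$
\sqrt n\big(L_t^{(p)},\,L_t^{(p)}+N_T\big)=n^{-1/2}\sum_j\big(\kappa_0(x_j)\zeta_j,\ \kappa_1(x_j)\zeta_j\big)+o_p(1). \tag{B.1}
$$

For $B\in\mathbb V$ we have $\langle B,\zeta_j\rangle=\epsilon_j'\Sigma^{-1}B'z_{j-1}$. Pair the sum in (B.1) with $(B_0,B_1)\in\mathbb V^2$. By Lemma A.1, its conditional variances sum to $\int\|\kappa_0B_0+\kappa_1B_1\|^2+o_p(1)$, and the fourth moments of its terms sum to $O(1/n)$. Convergence of the conditional variance and Lyapunov's condition imply the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1). Together with (A.4), this proves the convergence statements in (i).

For $v$ slightly above $-2$, we have $(\kappa_1-\kappa_0)(v)=-\int\bar k(x)k^*(x,v)dx$, and only $x$ near $-1$ contributes. There $\Gamma(x)$ is close to $\operatorname{diag}(1,\mu_2)$, so the integral is positive. Thus $\int(\kappa_1-\kappa_0)^2>0$, and $X_1-X_0$ has a positive density on $\mathbb V$.

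The projection of $X_1-X_0$ is nonzero whenever $\langle D_s,X_1-X_0\rangle>0$ for some $s\in\mathcal U$, an event of positive probability. By (A.5), every nonzero element of $\mathcal C$ has a negative inner product with $A$. Hence $\langle A,\mathbb EZ-\mathbb EX_0\rangle<0$. ∎

**Proof of Theorem 3.** In the smooth case, (A.4) and Lemma A.2(iii) give

$$
\widehat A_{\rm MA}-A=\tfrac12\mu_2l^2\ddot A+L_t^{(p)}+\Pi_{\mathcal C}\big(-\tfrac12\mu_2l^2\ddot A+N_T\big)+O_p(l^4+\Omega_T)+o_p(n^{-1/2}). \tag{B.2}
$$

Lemma A.2(iii) also gives $\delta_s=O_p(l^4+n^{-1/2})$ for $s\in\mathcal O$. Hence $\Omega_T$ has this order whatever the over-fitted weights are, and (3.2) follows from the Lipschitz property. For a closed convex cone,

$$
\|\ddot A+\Pi_{\mathcal C}(-\ddot A)\|^2=\|\ddot A\|^2-\|\Pi_{\mathcal C}(-\ddot A)\|^2.
$$

The last projection is zero exactly when $\langle-\ddot A,D_s\rangle\le0$ for all $s\in\mathcal U$. This proves (i) and the first claim of (ii).

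For the other claims of (ii), pass to a subsequence along which $\sqrt n\,l^2\to\beta$. If $\beta=\infty$, then $T^{2/5}l^2\to\infty$, and the leading term of (3.2) is nonzero when $-\ddot A\notin\mathcal C$.

If $\beta<\infty$, then $n^{-1/2}\ge cT^{-2/5}$, so it suffices to show that $Z$ is not almost surely zero. By (A.5), the polar cone $\mathcal C^\circ$ contains a neighbourhood of $A$. With positive probability $X_1-X_0\in\mathcal C^\circ$, and on that event $Z=X_0$, which is almost surely nonzero.

The same two cases apply to a correct candidate $s$. Its leading bias is $\frac12\mu_2l^2\ddot A$, and $\sqrt nL_t^{(s)}$ has a nonconstant normal limit by the argument following (B.1). Under-fitted candidates are inconsistent. This proves (ii).

In (iii), $\Omega_T=0$ with probability tending to one, $l^4=o(n^{-1/2})$ and $N_T=o_p(l^2)$. The argument of $\Pi_{\mathcal C}$ in (B.2) therefore lies in $\mathcal C$ with probability tending to one. Consequently $\widehat A_{\rm MA}-A=L_t^{(p)}+N_T+o_p(n^{-1/2})$, and (B.1) gives the result. ∎

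**Proof of Corollary 1.** (i) Let $e_j$ be the $j$th coordinate vector. The vector $M_p^+e_j$ spans the orthogonal complement in $\mathbb V$ of $\{B:[B]_j=0\}$. The model that drops regressor $j$ therefore has bias

$$
-[A]_j\,M_p^+e_j/(e_j'M_p^+e_j).
$$

These biases form a basis of $\mathbb V$. Since $-\ddot A=-\sum_{j\in J_p}[M\ddot A]_jM_p^+e_j$, condition (3.3) says that all coordinates of $-\ddot A$ in this basis are positive. Now apply Theorem 3.

(ii) We use the monotone parametrization of nested averages, as in Chen et al. (2023). The $\Theta_j$ are orthogonal and $D_s=-\sum_{j=s+1}^p\Theta_j$. Hence

$$
\mathcal C=\Big\{-\sum_{j=2}^pb_j\Theta_j:\ 0\le b_2\le\dots\le b_p\Big\}.
$$

Projecting $-\ddot A$ amounts to minimizing $\sum_j\|\Theta_j\|^2(\alpha_j-b_j)^2$ under these constraints. Replacing $b_j$ by $\min(b_j,\alpha_p)$ for $j<p$, and $b_p$ by $\alpha_p$, preserves feasibility and increases no term. Since $\Theta_p\ne0$, every minimizer has $b_p=\alpha_p$.

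Thus $\ddot A+\Pi_{\mathcal C}(-\ddot A)$ is orthogonal to $\Theta_p$. For $K=1$, this means that its lag-$p$ coordinate is zero, and (3.2) gives the rate. The same observation applied to $\ddot A-\alpha_p\Theta_p$ gives $\alpha_p=\ddot A_p(\tau)/A_p(\tau)$. ∎

**Proof of Theorem 4.** Here $\beta=0$, and $U=X_1-X_0$ is a centred isotropic Gaussian. Fix a face $\mathcal F$ of $\mathcal C$ of dimension $f$. Let $P$ be the orthogonal projection on its span, and let $P^\perp=I-P$. The event $\Pi_{\mathcal C}U\in\operatorname{relint}\mathcal F$ equals

$$
\{PU\in\operatorname{relint}\mathcal F\}\cap\{P^\perp U\in\mathcal C^\circ\}.
$$

On this event $Z=PX_1+P^\perp X_0$.

The pairs $(PX_1,PU)$ and $(P^\perp X_0,P^\perp U)$ are independent. Each is invariant in law under a simultaneous orthogonal transformation of its subspace. Hence the directions of $PU$ and $P^\perp U$ are independent of $(\|PX_1\|,\|P^\perp X_0\|)$. The event depends only on those directions. Given the event, $\|Z\|^2$ therefore has the law $\nu_1\chi_f^2+\nu_0\chi^2_{q-f}$, and summing over faces gives (4.1). Since $\mathcal C^\circ$ lies in a half-space, $\Pr(F=0)\le1/2$ and $\mathbb EF\ge1/2$.

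For (i), the Fourier transform $\widehat k$ is real and is below one away from the origin. Plancherel's identity gives

$$
2\pi\nu_1=\int\widehat k^2(2-\widehat k)^2>\int\widehat k^2=2\pi\nu_0.
$$

For (ii), the constants are computed in Appendix C. By the proof of Lemma A.1, $z_T$ converges in law to a frozen regressor $\tilde z$ with $\mathbb E\tilde z\tilde z'=M$. It is also within $o_p(1)$ of a function of the last $\lfloor n^{1/4}\rfloor$ innovations. Deleting the corresponding terms changes (B.1) by $o_p(1)$ and leaves a sum independent of those innovations. The forecast loss therefore converges in law to $|\Sigma^{-1/2}Z'\tilde z|^2$, with $\tilde z$ independent of $Z$. Its mean is $\mathbb E\|Z\|^2=4q-\mathbb EF$. For the true model, replace $Z$ by $X_0$. ∎

**Proof of Proposition 1.** Define $g$ and $H$ as before, using the local lines fitted at $t$. By (A.2), each fitted level and scaled slope has error $O_p(\rho)$. The line of candidate $s$ therefore differs from that of the true model by $D_s+o_p(1)$ if $s\in\mathcal U$, and by $O_p(\rho)$ if $s\in\mathcal O$.

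The fitted values are now orthogonal projections under the common weights $\pi_r$. By Condition (C.4), $g_s=0$ for $s\in\mathcal U$, and $H_{si}=0$ for $s\in\mathcal U$ and $i\in\mathcal O$. For $s,i\in\mathcal O$, we have $g_s=H_{ss}$ and $H_{si}=O_p(\rho^2)$.

As in Step 2 of Lemma A.4, the over-fitted weights are zero with probability tending to one. The inequality $Q(\check w)\le0$ and (A.5) then give $|\check h|_1^2\le O_p(\lambda_T/n)|\check h|_1$ for the under-fitted weights $\check h$. Thus $|\check h|_1=O_p(\lambda_T/n)=o_p(n^{-1/2})$, and the limit is $X_0$. ∎

# Appendix C: Constants for the uniform kernel

At an interior time, $k=1/2$ on $[-1,1]$ and $(k*k)(v)=(2-|v|)_+/4$. Hence $\int k^2=1/2$, $\int k(k*k)=3/8$ and $\int(k*k)^2=1/3$. It follows that $\nu_1=2-3/2+1/3=5/6$.

At the forecast origin, reflect time so that $\mathcal X=[0,\infty)$ and $\bar k=1$ on $[0,1]$. For $x\in[0,1]$, the local fit is ordinary least squares on $[0,a]$ with $a=1+x$. Its equivalent kernel is

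$$
k^*(x,v)=-\frac2a+\frac6{a^2}+\Big(\frac6{a^2}-\frac{12}{a^3}\Big)v,\qquad 0\le v\le a.
$$

In particular, $\kappa_0(v)=4-6v$ on $[0,1]$, so $\nu_0=4$. Integrating over $a\in[\max(1,v),2]$ gives

$$
\kappa_1(v)=\begin{cases}2+2\ln2-\frac92v,&0\le v\le1,\\[2pt] \frac32v-3+2\ln(2/v),&1<v\le2.\end{cases}
$$

The two pieces contribute $\frac74-\ln2+4\ln^22$ and $\frac54+\ln2-4\ln^22$ to $\int\kappa_1^2$. Hence $\nu_1=3$.

Finally, $b(x)=(-1+4x-x^2)/6$ on $[0,1]$. By (A.1), $m_0=-1/6$ and $m_1=-1/6-1/9=-5/18$.
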